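# The cost of a surrogate: minimax limits for common effects and sharp-null tests in trials with missing outcomes and many baseline categories

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how a surrogate that governs outcome arrival limits inference in a balanced randomized trial. The trial has $n$ patients, $d$ baseline categories, a binary outcome, and a post-treatment surrogate with $k\ge2$ levels of unrestricted frequency. Outcomes are missing at random given category, arm, and surrogate. The arrival probabilities are unknown and at least $q$, where $0<q\le1/2$. Put $N=nq$. When the category-specific effects differ by at most $\delta$, the minimax root-mean-square error for the average effect is, up to constants depending only on $k$,

$$
\min\left\{1,\ \frac1{\sqrt N}+\min\left[\frac{d}{N\log(e+N)},\ \ \delta+\frac dN\left(\frac N{d^2}+\frac1d+\frac1n\right)^{1/(2k)}\right]\right\}.
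$$

At $d\asymp N$, a common effect is therefore estimable only at rate $N^{-1/(2k)}$, against $N^{-1/2}$ without a surrogate. At each fixed $q\le1/2$, we also show that testing Fisher's sharp null is as hard as estimating the average effect, even if treatment is known to harm nobody. Finally, we construct an interval with finite-sample coverage for every arrival floor, given the bound $\delta$. It attains the branch of the rate that has no logarithm.

## 1 Introduction

A finely stratified trial is usually analyzed by testing for no effect and by estimating an effect common to the strata. Neither analysis needs to recover what happens in every stratum. Both can pool the strata that happen to contain a comparison and ignore the others, which is why they tolerate sparse tables. This paper asks whether that protection survives when the arrival of the primary outcome depends on an early response to treatment.

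Our starting point is the manuscript [S]. It treats a balanced trial with $d$ baseline categories, a binary surrogate, and outcomes missing at random with arrival floor $q$. With $N=nq$ and $\ell=\log(e+N)$, it obtains root-mean-square error of order $\min\{1,N^{-1/2}+d/(N\ell)\}$. It proves this optimal under rare arrival and at each fixed $q<1/2$. The surrogate leaves no trace in that rate, and the hard instances of [S] hold it constant.

Without a surrogate, the two classical analyses do much better than this. A common effect is estimable at rate $N^{-1/2}$ with as many as $N$ categories. At a fixed floor, an average effect of fixed size can be told from the sharp null with $O(d^{6/7})$ patients. We show that a binary surrogate removes both advantages.

Theorem 1 gives the minimax rate for every sample size, alphabet size, floor $q\le1/2$, and heterogeneity bound $\delta$, with a fixed number $k\ge2$ of surrogate levels. The number of levels enters the exponent. For a binary surrogate, a common effect, and $d\asymp N$, the rate is $N^{-1/4}$. For every $\delta$, the rate $N^{-1/2}$ is attainable exactly when $d=O(\sqrt N\ell)$. Assuming a common effect thus does not enlarge the order of the parametric range.

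Theorem 2 supplies the new upper bound. It sorts small blocks of patients by the set of cells in which an outcome has arrived. Each such pattern gives valid worst-case bounds on the effect, and some pattern always gives narrow ones.

Theorem 3 concerns the null hypothesis $Y(1)=Y(0)$. At each fixed $q\le1/2$, the smallest detectable average effect has the order of the estimation error, including its logarithm. This remains true against alternatives with $Y(1)\ge Y(0)$.

Both limits come from infrequent surrogate levels. Consider categories of bounded size and a fixed floor, and let $2k-2$ of the arm–surrogate cells have probability $\eta$. Ignoring those cells costs bias $\eta$. Using only categories with an arrival in all of them leaves about $N\eta^{2k-2}$ observations. The two errors balance at $\eta=N^{-1/(2k)}$. The lower bound shows that nothing does better, by moving the effect into a cell with no arrival whenever one exists.

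Sections 2 and 3 cover earlier work and the experiment. Sections 4–6 state the results, and Section 7 discusses their limits. The appendices contain the proofs.

## 2 Related work

The closest benchmark for common effects is Zeng et al. [2026, Section 4]. For observational data with $d$ covariate categories and fixed positivity, they obtain squared error of order $1/n+d/n^2$ under homogeneity. Their model has no post-treatment variable. The idea of pooling informative strata goes back to Mantel and Haenszel [1959], and the incidental-parameter setting to Neyman and Scott [1948]. Slow rates caused by identification from rare events are studied by Khan and Tamer [2010] and Graham and Powell [2012].

The closest testing benchmark is Canonne et al. [2018, Theorem 1.1]. They test conditional independence of two binary variables given a $d$-valued covariate with $O(d^{6/7})$ samples at fixed total-variation separation. With a surrogate, the observable content of the sharp null is instead a reweighted equality of the type found by Robins [1986] and Verma and Pearl [1990].

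Kallus and Mao [2025] quantify the efficiency gained from surrogates when nuisance functions can be estimated fast enough. We work where such conditions fail.

Our lower bounds use moment matching, following Lepski et al. [1999], Jiao et al. [2015], and Wu and Yang [2016, 2019]. From [S] we borrow the Chebyshev needle polynomial, activation flags, and synthetic assignment. Zeng et al. also reduce moment matching to a line of cell intensities, and Canonne et al. match moments along a line containing null and non-null laws. Our procedure combines hot-deck imputation [Andridge and Little, 2010] with worst-case and intersection bounds [Manski, 1990; Chernozhukov et al., 2013]. The new steps are the inequality between neighboring arrival patterns, the priors that keep the effect exactly constant across categories, and a curve of null laws that extrapolates to an effective treatment.

## 3 Experiment, identification, and risk

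Write $K=2k$, $N=nq$, and $\ell=\log(e+N)$. Unless stated otherwise, $c$, $C$, and the constants in $\lesssim$ and $\asymp$ depend only on $k$.

### 3.1 Records and cells

**Definition 1 (Model).** The class $\mathcal M$ consists of laws with $X\in\{1,\dots,d\}$, $S(a)\in\{0,\dots,k-1\}$, and $A,Y(a),R\in\{0,1\}$ that satisfy:

- *(Randomization.)* $A$ is a fair coin independent of $(X,S(0),S(1),Y(0),Y(1))$.
- *(Consistency.)* $S=S(A)$ and $Y=Y(A)$.
- *(Missing at random.)* $R\perp Y\mid(X,A,S)$.
- *(Floor.)* $P(R=1\mid X,A,S)\ge q$ almost surely.

We observe $n$ independent copies of $(X,A,S,R,RY)$.

For $k=2$ this is the arrival-floor model of [S]. The case $k=1$ has no surrogate.

Let $\tau=E\{Y(1)-Y(0)\}$, let $\tau_x$ be the same mean given $X=x$, and put $Z=(2A-1)(2Y-1)$. A *cell* $j$ is one of the $K$ values of $(A,S)$. Within a category, let $\pi_j$ be the probability of cell $j$, let $\rho_j$ be its arrival probability, and let $\theta_j$ be its mean of $Z$. A record has *mark* $(j,\pm)$ if it arrives with $Z=\pm1$, and $(j,\circ)$ if its outcome is missing. The category effect and the law $\nu$ of the mark are

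$$
\tau_x=\sum_j\pi_j\theta_j,\qquad \nu(j,\pm)=\tfrac12\pi_j\rho_j(1\pm\theta_j),\qquad \nu(j,\circ)=\pi_j(1-\rho_j).\tag{1}
$$

### 3.2 Decision problems and comparison rate

**Definition 2 (Risk and length).** For $0\le\delta\le2$, let $\mathcal M(\delta)$ consist of the laws in $\mathcal M$ with $|\tau_x-\tau_{x'}|\le\delta$ for all occupied categories $x,x'$. Let $\mathfrak R(\delta)$ be the minimax squared error for $\tau$ over this class. Let $\mathfrak L_\alpha(\delta)$ be the minimax expected length of intervals with coverage at least $1-\alpha$ throughout the class. Randomized procedures are allowed.

Thus $\mathcal M(0)$ is the common-effect model and $\mathcal M(2)=\mathcal M$.

**Definition 3 (Detection boundary).** For $\mathcal A\subseteq\mathcal M$, consider testing

$$
\{P\in\mathcal M:\ Y(1)=Y(0)\text{ a.s.}\}\quad\text{against}\quad\{P\in\mathcal A:\ |\tau|\ge\Delta\}.
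$$

Let $\mathfrak D(\mathcal A)$ be the infimum of those $\Delta>0$ for which some test has worst-case error probabilities summing to at most $1/4$.

**Definition 4 (Comparison rate).** Put

$$
\kappa=\frac N{d^2}+\frac1d+\frac1n,\qquad
\varepsilon(\delta)=\min\left\{1,\ N^{-1/2}+\min\left[\frac d{N\ell},\ \delta+\frac dN\kappa^{1/K}\right]\right\}.
$$

## 4 Point estimation and honest intervals across heterogeneity regimes

**Theorem 1 (Matched minimax rate).** *Fix $k\ge2$. For all $n,d\ge1$, $0<q\le1/2$, and $0\le\delta\le2$,*

$$
\mathfrak R(\delta)\asymp\varepsilon(\delta)^2 .
$$

*For each fixed $0<\alpha\le1/10$, also $\mathfrak L_\alpha(\delta)\asymp\varepsilon(\delta)$, with constants depending on $k$ and $\alpha$. At $\delta=0$, the lower bounds hold even if $X$ is known to be uniform.*

At $\delta=2$ this is the rate of [S]. At $\delta=0$ and large $N$ it has five regimes.

**Table 1: Minimax root-mean-square error for a common effect, $k\ge2$ and $q\le1/2$**

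| Number of categories | Order of the error |
|---|---|
| $d\le\sqrt N\,\ell$ | $N^{-1/2}$ |
| $\sqrt N\,\ell\le d\le\sqrt N\,\ell^k$ | $d/(N\ell)$ |
| $\sqrt N\,\ell^k\le d\le N$ | $N^{-1/(2k)}(d/N)^{1-1/k}$ |
| $N\le d\le n$ | $\min\{1,\ d^{1-1/(2k)}/N\}$ |
| $d\ge n$ | $\min\{1,\ d/(Nn^{1/(2k)})\}$ |

**Proposition 1 (Parametric boundary).** *Fix $k\ge2$. Along any sequence of parameters $(n,d,q,\delta)$ with $q\le1/2$ and $N\to\infty$, we have $\mathfrak R(\delta)=O(1/N)$ if and only if $d=O(\sqrt N\ell)$.*

For example, equally likely categories that each expect at least $N^{0.49}$ observed outcomes do not suffice for root-$N$ estimation of a common effect.

## 5 A constructive procedure

**Algorithm 1 (Arrival-pattern interval and estimator).** Put $\bar d=\max\{d,\lceil\sqrt N\rceil\}$ and

$$
T=\max\{K,\lfloor n/(4\bar d)\rfloor\},\qquad T'=T-K+1,\qquad
\bar\varepsilon=\frac{\bar d}N\Big(\frac N{\bar d^2}+\frac1{\bar d}+\frac1n\Big)^{1/K}.
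$$

1. Cut the records of each category, in sample order, into blocks of $T+T'$, and discard any remainder. The first $T$ records of a block are *donors*. The others are *recipients*.

2. In each block, let $D_j$ count the arrived donors in cell $j$, and let $\bar Z_j$ be their mean of $Z$. The block's *pattern* is $J=\{j:D_j>0\}$. With $\hat\pi_j$ the fraction of recipients in cell $j$, compute
$$
U=\sum_{j\in J}\hat\pi_j\bar Z_j,\qquad M=\sum_{j\notin J}\hat\pi_j,\qquad V=\frac1{T'}+\sum_{j\in J}\frac{\hat\pi_j^2}{D_j}.
$$

3. For each pattern carried by $G_J\ge1$ blocks, let $U_J,M_J,V_J$ be the averages over those blocks. Put
$$
H_J=M_J+z_\alpha\sqrt{V_J/G_J},\qquad z_\alpha=2\sqrt{\log(2^{K+2}/\alpha)}.
$$

4. For a pattern minimizing $H_J$, report $I=[U_J-H_J-\delta,\ U_J+H_J+\delta]\cap[-1,1]$. If there are no blocks, report $[-1,1]$.

5. Put $g=c_0/\{\max(qT,1)\,\bar\varepsilon^2\}$, for a small constant $c_0=c_0(k)$. Among patterns with $G_J\ge g$, choose one minimizing $M_J$ and report $\hat\tau=U_J$. If there is none, report zero.

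**Theorem 2 (Coverage and precision).** *Let $k,n,d\ge1$, $0<q\le1$, and $0<\alpha<1$. Put $s=\delta+N^{-1/2}+(d/N)\kappa^{1/K}$. For every $P\in\mathcal M(\delta)$,*

$$
P(\tau\in I)\ge1-\alpha,\qquad E\,\mathrm{length}(I)\le Cz_\alpha s,\qquad E(\hat\tau-\tau)^2\le Cs^2 .
$$

*The coverage statement remains true if the floor condition fails.*

With $\delta=0$, rejecting when $0\notin I$ is a level-$\alpha$ test of the sharp null at every sample size. The test allows treatment to affect the surrogate and the arrival probabilities. For $k=1$, $\delta=0$, and $d\le N$, the theorem gives the rate $N^{-1/2}$ quoted in the introduction.

## 6 Testing the sharp null

Let $\mathcal M^\uparrow$ consist of the laws in $\mathcal M$ with $Y(1)\ge Y(0)$ almost surely.

**Theorem 3 (Detection boundaries).** *Fix $k\ge2$ and $0<q\le1/2$. For all $n,d\ge1$,*

$$
\mathfrak D(\mathcal M)\asymp\mathfrak D(\mathcal M^\uparrow)\asymp\min\left\{1,\ \frac1{\sqrt n}+\frac d{n\log(e+n)}\right\},
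$$

*with constants depending on $k$ and $q$. Against a common effect, $\mathfrak D(\mathcal M(0))\asymp\varepsilon(0)$, with constants depending only on $k$.*

Detecting a sufficiently small fixed average effect thus takes order $d/\log d$ patients.

For $k=1$, the sharp null makes $Y$ and $A$ conditionally independent given $X$ among arrivals. An effect $\tau$ puts the law of the arrived records at $\ell^1$ distance at least $q|\tau|/2$ from conditional independence, because each pair $(x,a)$ keeps mass at least $qP(X=x)/2$. The test of Canonne et al. then needs only $O(d^{6/7})$ patients at fixed $q$ and $\tau$.

## 7 Limitations and open questions

The lower bounds use surrogate levels that are rare or absent in some categories. The model of [S] permits this. A known positive lower bound on every surrogate probability defines a different problem, whose rate we have not determined.

Theorem 1 treats $k$ as fixed and does not cover floors near one. The first part of Theorem 3 is not matched uniformly as $q\to0$. The logarithmic branch of the upper bound uses the estimator of [S] and inherits its computational cost. Algorithm 1 needs only one pass after grouping the records, but we have not evaluated its constants numerically.

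# Appendices

## A Identification and decision-theory preliminaries

We use one result of [S].

**Cited result ([S, Theorem 6]).** *For $k=2$, all $n,d\ge1$, and $0<q\le1$, some estimator has squared error at most $C\min\{1,N^{-1}+d^2/(N\ell)^2\}$ throughout $\mathcal M$, with $C$ universal.*

This extends to every $k$. Take $(X,A,S)$ as a new baseline variable with $Kd$ values, draw a new fair assignment, and use a constant surrogate. Define new potential outcomes $(1+Z)/2$ and $(1-Z)/2$ for treatment and control, and keep $R$. The new trial satisfies Definition 1 and has average effect $EZ=\tau$. Hence

$$
\mathfrak R(2)\lesssim\min\{1,\ N^{-1}+d^2/(N\ell)^2\}.\tag{2}
$$

**Lemma 1 (Realization).** *Take any category probabilities. In each category take $\theta_j\in[-1,1]$, $\rho_j\in[q,1]$, and $\pi_j\ge0$ summing to $1/2$ in each arm. These parameters arise from a law in $\mathcal M$. It can be chosen with $Y(1)=Y(0)$ if all $\tau_x=0$, and with $Y(1)\ge Y(0)$ if all $\tau_x\ge0$.*

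*Proof.* The parameters specify the law of $(S(a),Y(a))$ given $X$. Couple $Y(0)$ and $Y(1)$ monotonically, and draw each $S(a)$ given $(X,Y(a))$. Draw $A$ independently, and then draw $R$ given $(X,A,S)$. ∎

Call two priors *$\Delta$-separated* if three conditions hold. Their mixtures of $n$-sample laws are within total variation $1/10$. The first gives probability at least $9/10$ to $\{\tau\le0\}$. The second gives probability at least $9/10$ to $\{\tau\ge\Delta\}$.

**Lemma 2 (Two priors).** *If two priors on $\mathcal M(\delta)$ are $\Delta$-separated, then $\mathfrak R(\delta)\ge\Delta^2/12$, and $\mathfrak L_\alpha(\delta)\ge\Delta/2$ for $\alpha\le1/10$. If the first is supported on the sharp null and the second on $\mathcal A$, then $\mathfrak D(\mathcal A)\ge\Delta$.*

*Proof.* Any test between the supporting laws with $\tau\le0$ and those with $\tau\ge\Delta$ has worst-case errors summing to at least $7/10$. This proves the detection claim. Thresholding an estimator at $\Delta/2$ proves the risk claim. Under the first mixture, an honest interval meets $(-\infty,0]$ with probability at least $8/10$ and meets $[\Delta,\infty)$ with probability at least $7/10$. It meets both with probability at least $1/2$. ∎

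Write $\mathsf H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We use the standard bounds $\mathrm{TV}\le\mathsf H$, $\mathsf H^2\le\chi^2$, and $\mathsf H^2\le\|P-Q\|_1$, and subadditivity of $\mathsf H^2$ over products.

Several constructions give each category–mark pair an independent Poisson count. Their total intensity is always at least $4n$, and the corresponding one-record law is the normalized intensity array. Order the points at random and keep the first $n$. This shows that the total variation between the $n$-sample mixtures is at most that between the Poisson mixtures plus $2P\{\mathrm{Poi}(4n)<n\}$.

**Lemma 3 (Extrapolation to an empty cell).** *Let $L\ge1$ be an integer.*

*(a) There are a finitely supported law $\Gamma$ on $[1,2L^2]$ and a function $\varphi$ such that $E_\Gamma[\varphi(z)P(z)]=P(0)$ for every polynomial of degree at most $L$. Both $\max|\varphi|$ and $E_\Gamma z$ are bounded by a universal constant.*

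*(b) On $\|\Lambda\|_1\le L/20$, the product law $\mathrm{Poi}(\Lambda)$ is within $e^{-L}$ in $\ell^1$ of a signed measure whose atoms are polynomials of degree less than $L$ in $\Lambda$.*

*Proof.* (a) Put $H=1+L^2$, and let $\mathsf T_m$ be the Chebyshev polynomial. For $\deg P\le2L$, its extremal property gives

$$
|P(0)|\le\mathsf T_{2L}(1+2/L^2)\max_{[1,H]}|P|\le e^4\max_{[1,H]}|P|.
$$

By the Hahn–Banach and Carathéodory theorems, a finitely supported signed measure on $[1,H]$, of norm at most $e^4$, represents $P(0)$ for these polynomials. Multiply it by the polynomial

$$
Q(z)=\frac{1-\mathsf T_L(1-2z/H)}{2L^2z/H},
$$

which has degree $L-1$, satisfies $Q(0)=1$, and obeys $|Q(z)|\le2/z$ on $[1,H]$. The resulting measure $\omega$ represents $P(0)$ up to degree $L$, and $1\le\|\omega\|\le\int z\,d|\omega|\le2e^4$. Take $\Gamma=|\omega|/\|\omega\|$ and $\varphi=d\omega/d\Gamma$.

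(b) The law $\mathrm{Poi}(\Lambda)$ is the convolution exponential of a signed measure that is linear in $\Lambda$ and has norm $2\|\Lambda\|_1$. The terms of order at least $L$ have total norm at most $(2e\|\Lambda\|_1/L)^L\le e^{-L}$. ∎

## B Risk certificate for the constructive procedure

Put $t=qT$ and $v=1/\max(t,1)$. Given $X_1,\dots,X_n$, the number $G$ of blocks is fixed and the blocks are independent. Write $w_J$ for the conditional mean of $G_J$.

**Lemma 4 (A good pattern exists).** *Conditionally on $X_1,\dots,X_n$, the following hold.*

*(a) Every block satisfies $E[V\mid\text{its pattern}]\le Cv$.*

*(b) For each $\xi\in(0,1]$, some pattern $J^*$ satisfies*

$$
w_{J^*}\ge cG\min(t,1)^2\xi^{K-2},\qquad E[G_{J^*}M_{J^*}]\le K^2\xi\,w_{J^*}/t .
$$

*Proof.*

1. Fix a block, and let $P_T(J)$ be the probability that $T$ donors have pattern $J$. At most $|J|$ donors are needed to keep the pattern. Deleting a random donor therefore gives
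$$
P_{T-1}(J)\ge(1-|J|/T)P_T(J).\tag{3}
$$

2. Let $j\in J$. Multiplying a multinomial probability by $(T+1)\pi_j\rho_j/(D_j+1)$ gives the probability of the same counts with one more arrival in cell $j$. By (3) and $T\ge K$,
$$
E\Big[\frac{1\{\text{pattern}=J\}}{D_j}\Big]\le\frac{2P_{T+1}(J)}{t\pi_j}\le\frac{2(K+1)P_T(J)}{t\pi_j}.
$$
Recipients are independent of donors, and $E\hat\pi_j^2\le\pi_j^2+\pi_j/T'$. Thus $E[V\mid J]\le2/T'+2(K+1)/t$. Since $T'\ge T/K$ and $V\le2$, part (a) follows.

3. Let $j\notin J$. Counting samples with exactly one arrival in cell $j$ and using (3),
$$
P_T(J\cup\{j\})\ge T\pi_j\rho_jP_{T-1}(J)\ge t\pi_jP_T(J)/K.
$$
Summing over blocks and cells yields
$$
E[G_JM_J]\le\frac Kt\sum_{j\notin J}w_{J\cup\{j\}}.\tag{4}
$$

4. Each donor is an arrival from a given arm with probability at least $q/2$. Using the first half of the donors for one arm and the second half for the other gives $\sum_{|J|\ge2}w_J\ge cG\min(t,1)^2$. Let $J^*$ maximize $w_J\xi^{-|J|}$ over $|J|\ge2$. Then $w_{J^*}\ge\xi^{K-2}\max_{|J|\ge2}w_J$, and $w_{J^*\cup\{j\}}\le\xi w_{J^*}$ for $j\notin J^*$. With (4), this proves (b). ∎

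**Proof of Theorem 2.**

1. *Error decomposition.* Condition on all baseline categories and on the donors' cells and arrival flags. In a block from category $x$, put $U^\circ=\sum_{j\in J}\hat\pi_j\theta_j$. Then $U^\circ+M$ averages $T'$ independent variables in $[-1,1]$, with mean at least $\tau_x\ge\tau-\delta$. Likewise $U^\circ-M$ has mean at most $\tau+\delta$.

   Over the blocks with pattern $J$, let $\Xi_J^\pm$ be the centered average of $U^\circ\pm M$, and let $\Xi_J$ be the average of $U-U^\circ$. Then
$$
-\delta-M_J+\Xi_J^++\Xi_J\ \le\ U_J-\tau\ \le\ \delta+M_J+\Xi_J^-+\Xi_J.\tag{5}
$$

2. *Coverage.* By Hoeffding's inequality, each of $-\Xi_J^+$ and $\Xi_J^-$ exceeds $y/\sqrt{G_JT'}$ with probability at most $e^{-y^2/2}$. Condition also on the recipients' cells. By missingness at random, the arrived donors' signs are independent with means $\theta_j$. Hence $|\Xi_J|$ exceeds $y\sqrt{(V_J-1/T')/G_J}$ with probability at most $2e^{-y^2/2}$.

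   The two radii sum to at most $y\sqrt{2V_J/G_J}$. Take $y=z_\alpha/\sqrt2$ and a union bound over the $2^K$ patterns. This proves coverage without using the floor.

3. *Enough blocks.* For $N\ge1$ we have $N^{-1/2}\le\bar\varepsilon\lesssim s$. The remaining claims are trivial if $N<1$ or if $\bar\varepsilon$ exceeds a small constant. We may therefore assume $\bar\varepsilon\le1/K$ and $n\ge K+1$. Apply Lemma 4 with $\xi=t\bar\varepsilon$, which is at most one in both cases below. It gives
$$
w_{J^*}\,\bar\varepsilon^2/v\ \ge\ cGv\xi^K.\tag{6}
$$

   Suppose $n\ge4K\bar d$. Then $G\ge\bar d$ and $N/(8\bar d)\le t\le N/(4\bar d)$. The right side of (6) is at least $cv(N/\bar d+1)\ge c$.

   Otherwise blocks have $K+1$ records and $t=Kq$. Let $n_x$ count category $x$. We have $\lfloor n_x/(K+1)\rfloor\ge n_x1\{n_x>K\}/(2K+2)$, and the categories of probability at least $1/(2\bar d)$ carry at least half the mass. So
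$$
EG\ge cn\,P\{\mathrm{Bin}(n-1,1/(2\bar d))\ge K\}\ge cn(n/\bar d)^K\ge c\xi^{-K}.
$$
   Deleting one record lowers $G$ by at most one, and at most $(K+1)G$ records have this effect. The Efron–Stein inequality gives $\mathrm{Var}\,G\le(K+1)EG$. Thus $G\ge EG/2$ except with probability $C\xi^K\le C\bar\varepsilon^2$.

4. *The good event.* Choose $c_0$ small. Outside the exceptional event, $w:=w_{J^*}\ge2g$ in both cases. Moreover $g=c_0v/\bar\varepsilon^2\ge c_0/\bar\varepsilon$. By Chernoff's bound, the event $\mathcal E=\{G_{J^*}\ge w/2\}$ fails with conditional probability at most $e^{-w/8}\le C\bar\varepsilon^2$.

   The variable $G_{J^*}M_{J^*}$ is a sum of independent terms in $[0,1]$ with total mean at most $K^2\bar\varepsilon w$. Its second moment is therefore at most $C\bar\varepsilon^2w^2$. Together with Lemma 4(a), this gives
$$
E[M_{J^*}^21_{\mathcal E}]\le C\bar\varepsilon^2,\qquad E[1_{\mathcal E}V_{J^*}/G_{J^*}]\le Cv/w\le C\bar\varepsilon^2 .
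$$
   The length bound follows.

5. *Squared error.* On $\mathcal E$ the pattern $J^*$ is eligible, so the selected pattern has $M_J\le M_{J^*}$. Given all categories and patterns, each noise term in (5) has second moment at most $Cv/G_J$. This is at most $C\bar\varepsilon^2$ for every eligible pattern. Summing over the $2^K$ patterns, and bounding the loss by four off the good events, proves the risk bound. ∎

## C Lower bounds with full observed memberships

Throughout, $k\ge2$ and $q\le1/2$. The constant $h>0$ is sufficiently small in terms of $k$, and "large" means above a threshold depending only on $k$. Category parameters are drawn independently under each prior $\iota\in\{0,1\}$, and are realized by Lemma 1.

Number the cells so that $1,\dots,K-2$ have $S\ne0$. Call these *rare*. The two *main* cells are $K-1=(0,0)$ and $K=(1,0)$.

In C.1–C.3, take $L=\lceil2\log d\rceil$ and $\xi_L=1/(400L)$, with $\Gamma,\varphi$ from Lemma 3. Considering separately $d\le(e+N)^2$ and its complement gives

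$$
\min\{1,d\xi_L/N\}\gtrsim\min\{1,d/(N\ell)\}.\tag{7}
$$

The same holds with $n$ in place of $N$, including in $\ell$.

### C.1 A null curve that extrapolates to an effect

**Lemma 5.** *For large $n$ and $d$, there are $\Delta$-separated priors, on the sharp null and on $\mathcal M^\uparrow$ respectively, with $\Delta\gtrsim\min\{1,d/(n\log(e+n))\}$.*

*Proof.*

1. For a parameter $u$, use the following three cells.

   | Cell $(A,S)$ | $\pi$ | $\rho$ | $\pi\theta$ |
   |---|---|---|---|
   | $(0,0)$ | $1/2$ | $1$ | $0$ |
   | $(1,0)$ | $1/2-u/4$ | $1$ | $1/8$ |
   | $(1,1)$ | $u/4$ | $3u/4$ | $-1/8$ |

   Formula (1) gives a vector $\nu_u$ that is quadratic in $u$. For $2/3\le u\le4/3$, it is an admissible mark law with zero effect. At $u=0$, all three marks of cell $(1,1)$ have mass zero. So $\nu_0$ is also admissible: it has a constant surrogate, complete arrival, and effect $1/8$.

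2. Put $b=\min\{\xi_L,n/d\}$ and $\Lambda(y)=by^2\nu_{1-1/y}$. This intensity vector is quadratic in $y$. It describes a null category when $|y|\ge3$, and a category with effect $1/8$ when $y=1$.

   Draw $z\sim\Gamma$, and set $y=\pm\sqrt{1+8z}$ with probabilities $\{1\pm(1+8z)^{-1/2}\}/2$. Call this law $\Gamma'$. For a polynomial $\Phi(y)=\Phi_0(y^2)+y\Phi_1(y^2)$, the conditional mean given $z$ is $(\Phi_0+\Phi_1)(1+8z)$. Hence
$$
E[\varphi(z)\Phi(y)]=\Phi(1)\qquad(\deg\Phi\le2L).
$$

3. Prior 0 is $\Gamma'$. Prior 1 is $(1-h\varphi)\Gamma'$ plus an atom of mass $h$ at $y=1$. They agree on polynomials of degree at most $L$ in $\Lambda(y)$, and $\|\Lambda(y)\|_1\le17bL^2\le L/20$. Use them in $d-1$ categories, and give the last category a fixed null law with intensity $4n$. By Lemma 3(b), the Poisson mixtures are within total variation $de^{-L}\le1/d$.

4. Under prior 1, the number of categories with $y=1$ is $\mathrm{Bin}(d-1,h)$. The expected total intensity is at most $Cn$. Chebyshev's and Markov's inequalities give $\tau\ge cbd/n$ with probability at least $9/10$. Apply (7). ∎

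### C.2 The heterogeneity term

**Lemma 6.** *For $\delta>0$ and large $N$ and $d$, there are $\Delta$-separated priors on $\mathcal M(\delta)$ with $\Delta\gtrsim\min\{1,\delta,d/(N\ell)\}$.*

*Proof.* Put $\lambda=2n/d$, $\xi=\min\{\xi_L,\ q\lambda\min(\delta,1)\}$, and $m=\xi(1-q)/q$. A category has parameters $z\ge1$ and $\theta=\pm1$, and uses three cells.

- Cell $(1,1)$ has missing intensity $m$, arrived intensity $\xi z$, and mean $\theta$. Its arrival probability is at least $q$.
- Cell $(1,0)$ always arrives. It has intensity $\lambda/2$ on each sign, and a further $\xi z$ on the sign $-\theta$.
- Cell $(0,0)$ always arrives, has mean zero, and has intensity $\lambda+m+2\xi z$.

The arms are balanced. The effect is $\tau_x=m\theta/\{2(\lambda+m+2\xi z)\}$, so $|\tau_x|\le\delta/2$.

Give $(z,\theta)$ the densities $1-h\theta\varphi(z)$ and $1+h\theta\varphi(z)$ relative to $\Gamma$ and a fair sign. The counts are the sum of a fixed Poisson vector and an independent one whose intensity is linear in $z$, with norm $4\xi z\le L/20$. At $z=0$ the law does not involve $\theta$. By Lemma 3, the Poisson mixtures are within total variation $Cde^{-L}$.

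The means of $\theta$ are $-h$ and $h$, and the expected total intensity is at most $Cn$. So, with probability at least $9/10$ each, $\tau\le0$ under prior 0 and $\tau\ge cmd/n$ under prior 1. Use $m\ge\xi/(2q)$ and (7). ∎

### C.3 A common effect in large categories

**Lemma 7.** *For large $N$ and $\sqrt N\le d\le N^{3/5}$, there are $\Delta$-separated priors with uniform $X$ and common effects $0$ and $\Delta$, where $\Delta\gtrsim(d/N)\min\{1/\ell,\kappa^{1/K}\}$.*

*Proof.*

1. *Priors.* Put $r=K-2$, $\lambda=4n/d$, $t=q\lambda$, and
$$
\xi=\min\{\xi_L,(N/d^2)^{1/K}\},\qquad m=\xi(1-q)/q .
$$
   Rare cell $j$ has missing intensity $m$, arrived intensity $\xi z_j$, and mean $\theta_j=\pm1$. The main cells bring each arm's intensity to $\lambda/2$ and have arrival probability $q$. The control main cell has mean zero. In the treated main cell, intensity times mean equals
$$
\iota hm-\sum_{j\le r}(m+\xi z_j)\theta_j .
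$$
   These parameters are admissible for large $N$, because $t\ge N^{2/5}$ and $\xi z_j\le L/20$. Every category has effect exactly $\iota hm/\lambda$.

   Under prior 0, the $z_j\sim\Gamma$ and the fair signs $\theta_j$ are independent. Prior 1 has relative density
$$
1+h\sum_{j\le r}\theta_j\varphi(z_j)\prod_{i<j}\{1-\varphi(z_i)\}.\tag{8}
$$

2. *Reduction to posterior means.* The rare missing counts are ancillary. Let $\mathsf R$ be the law of the rare arrived counts $y$ given the parameters. Write the six main intensities as $\Lambda^0+W$, where $\Lambda^0$ is their value at $z=\theta=0$, $\iota=0$. Use the norm $\|W\|^2=\sum_iW_i^2/\Lambda_i^0$. Then
$$
W=W'+\Big(\iota h-\sum_{j\le r}\theta_j\Big)\mathbf v,\qquad\|\mathbf v\|^2\le C\xi^2/t,\qquad\|W\|^2\le CL^2/t .
$$
   Here $W'$ is linear in the variables $z_j$ and $z_j\theta_j$, and the fixed vector $\mathbf v$ has nonzero entries $\pm qm/2$. Also $|W_i|\le\Lambda_i^0/2$.

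   A Poisson mixture has chi-square divergence
$$
E\exp\Big\{\sum_i(\Lambda_i-\bar\Lambda_i)(\Lambda_i'-\bar\Lambda_i)/\bar\Lambda_i\Big\}-1
$$
   from the Poisson law with its mean intensity $\bar\Lambda$, where $\Lambda'$ is an independent copy. Here the exponent is centered and bounded by $CL^2/t$. Given $y$, we may therefore replace $W$ by its posterior mean $\bar W_\iota(y)$, at a cost of $CL^4/t^2$ in $\mathsf H^2$.

3. *Cancellation.* Write $\approx$ for equality up to $\ell^1$ error $Ce^{-L}$ over $y$, using the norm above for vectors. Let $\mathsf r$ be the prior-0 law of one rare cell's arrived counts, and let $\mathsf o$ be the point mass at zero counts.

   By Lemma 3, integrating $\mathsf R$ or $W\mathsf R$ against $\varphi(z_j)$ sets $z_j=0$, up to this error. After that, $\theta_j$ appears only in the term $-\theta_j\mathbf v$ of $W$. Applying this to (8) gives $E_1\mathsf R\approx E_0\mathsf R=\mathsf r^{\otimes r}$ and
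$$
\begin{aligned}
E_1[W\mathsf R]-E_0[W\mathsf R]&\approx h\mathbf v\Big\{\mathsf r^{\otimes r}-\sum_{j\le r}(\mathsf r-\mathsf o)^{\otimes(j-1)}\otimes\mathsf o\otimes\mathsf r^{\otimes(r-j)}\Big\}\\
&=h\mathbf v\,(\mathsf r-\mathsf o)^{\otimes r}.
\end{aligned}
$$
   Thus $\bar W_1-\bar W_0=h\mathbf v(\mathsf r-\mathsf o)^{\otimes r}/\mathsf r^{\otimes r}+\mathbf e$, with $E_0\|\mathbf e\|\le Ce^{-L}$. By Jensen's inequality,
$$
\sum(\mathsf r-\mathsf o)^2/\mathsf r=1/\mathsf r(0)-1\le e^{\xi E_\Gamma z}-1\le C\xi .
$$

4. *Distance.* The two conditional Poisson laws have $\mathsf H^2\le\min\{2,\|\bar W_1-\bar W_0\|^2\}$. Use $\min\{2,\|\mathbf a+\mathbf e\|^2\}\le2\|\mathbf a\|^2+2\|\mathbf e\|$ and the triangle inequality for $\mathsf H$. The full Poisson mixtures satisfy
$$
\mathsf H^2\le Cd\,\big(h^2\xi^K/t+L^4/t^2+e^{-L}\big)\le C\big(h^2+L^4N^{-1/5}+1/d\big).
$$
   This is as small as required. Finally, $hm/\lambda\ge h\xi d/(8N)$, and $\kappa\le3N/d^2$ in this range. ∎

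### C.4 A common effect in smaller categories

**Lemma 8.** *For $N\ge1$ and $d\ge N^{3/5}$, there are $\Delta$-separated priors with uniform $X$ and common effects $0$ and $\Delta$, where $\Delta\gtrsim\min\{1,(d/N)\kappa^{1/K}\}$.*

*Proof.* We now use fixed-size sampling. Put $L=3K$ and $t=2N/d$. Let $r=K-2$ if $t\ge1$, and $r=K-1$ otherwise. A number $0<\eta\le1/(4k)$ will be chosen below.

1. *Priors.* Give each rare cell probability $\eta$, so that each main cell has probability at least $1/4$. Set
$$
\rho_j=2qz_j,\qquad\pi_j\theta_j=\eta\beta_j,\qquad\beta_K=\iota h-\sum_{j<K}\beta_j .
$$
   Every category then has effect $\iota h\eta$.

   Under prior 0, the free coordinates are independent. For $j\le r$, $z_j$ is uniform on $2L+1$ equally spaced points from $1/2$ to $1$. For $j>r$, $z_j=3/4$. For $j<K$, $\beta_j$ is uniform on $2L+1$ equally spaced points from $-1/(2K)$ to $1/(2K)$.

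   Lagrange interpolation gives functions on these grids with $|\varphi|\le C$ and $|\psi|\le Ch$ such that, for $\deg P\le L$,
$$
E[\varphi(z)P(z)]=P(0),\qquad E[\psi(\beta)P(\beta)]=E[P(\beta+h)-P(\beta)].
$$
   For $j\le r$, put $\omega_j=\varphi(z_j)\prod_{i<j}\{1-\varphi(z_i)\}$. Put $\omega_K=\prod_{i\le r}\{1-\varphi(z_i)\}$, and let any remaining weight be zero. The weights sum to one. Prior 1 has density $1+\sum_{j\le r}\omega_j\psi(\beta_j)$ in the free coordinates.

   Let $\mathbf e_j$ be the $j$th unit vector. For any function $f$ and any polynomial $P$ of degree at most $L$, the identity for $\psi$ gives
$$
(E_1-E_0)[f(z)P(\beta)]=\sum_jE_0[\omega_jf(z)]\;E_0[P(\beta+h\mathbf e_j)-P(\beta)].\tag{9}
$$

2. *Reduction to moments.* Give each record an independent flag with probability $2q$. Unflagged records are missing, and flagged records arrive with probability $z_j$. Reveal the flags. The unflagged records are ancillary. The number $F$ of flagged records in a category satisfies $E\binom Fi\le t^i/i!$.

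   Let $\nu^0$ be the flagged mark law at $z_j=3/4$, $\beta=0$. Prior 0 gives this point mass at least $c$. Write a general flagged mark law as $\nu^0(1+\zeta)$. By (1),
$$
\zeta=\sum_j\{(z_j-\tfrac34)\zeta_j+z_j\beta_j\zeta_j'\},\qquad\|\zeta_j\|^2\le C\pi_j,\qquad\|\zeta_j'\|^2\le C\eta^2/\pi_j,
$$
   for fixed centered functions $\zeta_j,\zeta_j'$ in $L^2(\nu^0)$. Products of $\zeta$ over different subsets of records are orthogonal. Given $F$, the two laws of one category therefore satisfy
$$
\mathsf H^2\le C\sum_{i\ge1}\binom Fi\,\big\|E_1\zeta^{\otimes i}-E_0\zeta^{\otimes i}\big\|^2.\tag{10}
$$

   Expanding $\zeta^{\otimes i}$ gives at most $(2K)^i$ terms. Their coefficients are monomials
$$
\prod_j(z_j-\tfrac34)^{\mu_j}(z_j\beta_j)^{\gamma_j}
$$
   of degree $i=\sum_j(\mu_j+\gamma_j)$. The two expectations of such a monomial differ by at most $C(1+i)h$. Its tensor has squared norm at most $C^i\eta^w$, where the *weight* is
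$$
w=\sum_{j\le K-2}(\mu_j+\gamma_j)+2(\gamma_{K-1}+\gamma_K).
$$

3. *Unmatched monomials.* Say that cell $j$ *occurs* if $\mu_j+\gamma_j\ge1$. When $\sum_j\gamma_j\le L$, formula (9) applies. Its $j$th term can be nonzero only if all of the following hold.

   - We have $\gamma_j\ge1$, since otherwise the shift changes nothing.
   - Every cell $j'<j$ with $j'\le r$ occurs, since $E\{1-\varphi(z)\}=0$.
   - If $j\le r$, then $\mu_j+\gamma_j>L$, since the factor in $z_j$ vanishes at zero.

4. *The case $t\ge1$.* Here $z_{K-1}=z_K=3/4$, so every nonzero monomial has $w\ge i$. If $i\le L$, only the term $j=K$ can survive. It forces $i\ge K-1$ and $w\ge i+1$.

   Choose $\eta=(d/N)(N/d^2)^{1/K}/(8k)$ and put $\xi=t\eta$. Then $\xi^K\le N/d^2\le d^{-1/3}$. Given all baseline values and flags, the categories are independent. Averaging (10) and summing over them gives
$$
\mathsf H^2\le Ch^2d\,(\eta\xi^{K-1}+\xi^L)\le Ch^2 .
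$$
   Since $\kappa\lesssim N/d^2$ here, this proves the claim.

5. *The case $t<1$.* If $i-\mu_{K-1}>L$, then both $i$ and $w$ exceed $K$. Otherwise (9) applies, and only the terms $j=K-1,K$ can survive. Either forces $w\ge K$. The first also forces $i>L$, and the second forces every cell to occur. Thus every unmatched monomial has $i\ge K$ and $w\ge K$, and (10) becomes
$$
\mathsf H^2\le Ch^2\eta^K\sum_{i\ge K}\binom FiC^i.\tag{11}
$$
   For $d\le n$, choose $\eta=\min\{1,(d/N)d^{-1/K}\}/(4k)$. The total is at most $Ch^2d(t\eta)^K\le Ch^2$. Since $\kappa\le3/d$, this proves the claim.

6. *The case $d>n$.* Choose $\eta=\min\{1,(d/N)n^{-1/K}\}/(4k)$. We add a component to the priors so that categories with at most $K$ records carry no information.

   Use the coordinates $a_j=\pi_jz_j$ and $b_j=a_j\theta_j$. By Step 5, the priors already built agree on monomials in $(a,b)$ of degree below $K$. An unmatched monomial of degree $K$ involves every cell once and contains $b_K$. Its discrepancy is therefore $O(h\eta^{K-1})$.

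   Fix two distinct, strictly positive, arm-balanced vectors $\pi^{(1)},\pi^{(2)}$, which exist because $k\ge2$. The new component has parameters
$$
\sigma\in\{1,2\},\qquad z\in[\tfrac12,1]^K,\qquad\theta\in[-\tfrac12,\tfrac12]^K,\qquad\textstyle\sum_j\pi_j^{(\sigma)}\theta_j=0,
$$
   with $\pi=\pi^{(\sigma)}$ and $\rho_j=2qz_j$. Fix a prior $\Upsilon_0$ with full support and with an atom at $z_j=3/4$, $\theta=0$ for each $\sigma$.

   Consider the family consisting of the monomials of degree $K$ in $(a,b)$, and the monomials of lower degree multiplied by either indicator of $\sigma$. This family is linearly independent. Indeed, a relation gives for each $\sigma$ a polynomial of degree at most $K$ vanishing on an open piece of the graph $\sum_j\pi_j^{(\sigma)}b_j/a_j=0$. The polynomial
$$
\Psi_\sigma=\sum_j\pi_j^{(\sigma)}b_j\prod_{i\ne j}a_i
$$
   is linear and primitive in $b_K$. By Gauss's lemma, the relation is a constant multiple of $\Psi_\sigma$. The two multiples have the same degree-$K$ part. Since $\Psi_1$ and $\Psi_2$ are not proportional, both are zero.

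7. *Cancelling the last discrepancy.* Replace every $\theta_j$ in the new component by $\theta_j+h\eta$, so that its effect is $h\eta$. For small $h$, the Gram matrix of the family under $\Upsilon_0$ still has bounded inverse. Adding a linear combination of the family to the density one can therefore prescribe any moment discrepancies of size $O(h\eta)$. The resulting density is $1+O(h\eta)$.

   Put $p=\eta^{K-2}$. Prescribe zero discrepancy below degree $K$. In degree $K$, prescribe $-(1-p)/p$ times the discrepancy of the original priors. Call the result $\Upsilon_1$, and mix original prior $\iota$ with $\Upsilon_\iota$ in proportions $1-p$ and $p$.

   An observed record has mark probabilities $q(a_j\pm b_j)$ and $\pi_j-2qa_j$. The likelihood of at most $K$ records is thus a polynomial of degree at most $K$ in $(a,b)$, whose degree-$K$ part does not involve $\pi$. The two mixtures give it the same expectation.

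   For a category with $n_x>K$ records, reveal the component, $\sigma$, and the flags. Their laws are common to the priors. The argument for (10) bounds the new component's contribution by $Cp(h\eta)^2\sum_{i\ge K}\binom FiC^i$. So (11) still holds.

   On $\{n_x>K\}$ we have $\binom{n_x}K\le(K+1)\binom{n_x}{K+1}$. Since $t\le n/d<1$, it follows that
$$
E\Big[1\{n_x>K\}\sum_{i\ge K}\binom FiC^i\Big]\le Ct^Kn/d .
$$
   The total $\mathsf H^2$ is at most $Ch^2n(t\eta)^K\le Ch^2$. As $\kappa\le3/n$, the proof is complete. ∎

## D Proofs of the main results

**Proof of Theorem 1.**

1. Choose whichever of the estimator in (2) and Algorithm 1 has the smaller bound. This gives $\mathfrak R(\delta)\lesssim\varepsilon(\delta)^2$. Markov's inequality turns that estimator into an honest interval of length $C\varepsilon(\delta)/\sqrt\alpha$.

2. Take uniform $X$ and $\rho_j=q$. Compare $\theta_j=0$ in all cells with $\theta_j=h\min\{1,N^{-1/2}\}$ in all cells. The sample laws have $\mathsf H^2\le Ch^2$. These point priors have common effects and separation of order $\min\{1,N^{-1/2}\}$. This suffices when $N$ is bounded or $d\le\sqrt N$.

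3. In the remaining range, Lemma 6 supplies separation of order $\min\{1,\delta,d/(N\ell)\}$. Lemmas 7 and 8 supply, within $\mathcal M(0)$ and with uniform $X$, separation at least of order
$$
\min\{1,\ d/(N\ell),\ (d/N)\kappa^{1/K}\}.
$$
   The sum of the three scales in Steps 2 and 3 is at least $\varepsilon(\delta)$. Apply Lemma 2. ∎

**Proof of Proposition 1.** If $d=O(\sqrt N\ell)$, then $\varepsilon(\delta)=O(N^{-1/2})$. Otherwise $d/(\sqrt N\ell)\to\infty$ along a subsequence. Since

$$
\sqrt N\,(d/N)\,\kappa^{1/K}\ge(d/\sqrt N)^{1-1/k}
$$

and $k\ge2$, we have $\sqrt N\varepsilon(\delta)\to\infty$ along that subsequence. Theorem 1 gives both directions. ∎

**Proof of Theorem 3.** The sharp null is contained in $\mathcal M(0)$. Thresholding an estimator therefore gives $\mathfrak D(\mathcal M(\delta))\lesssim\sqrt{\mathfrak R(\delta)}$. Also $\mathfrak D(\mathcal M^\uparrow)\le\mathfrak D(\mathcal M)$, and $N\asymp n$ at fixed $q$. This proves the upper bounds.

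By Lemma 1, the point priors in the proof of Theorem 1 can be placed in the sharp null and in $\mathcal M^\uparrow$. They give the term $n^{-1/2}$ and settle bounded $n$ or $d$. Lemma 5 gives the category term. For $\mathcal M(0)$, the first prior in each of Lemmas 7 and 8 has all $\tau_x=0$, so it too can be placed in the sharp null. Lemma 2 completes the proof. ∎

## References

[S] Source manuscript on minimax estimation and honest intervals for population average treatment effects in balanced randomized trials with selectively observed binary outcomes, a binary surrogate, and a finite baseline alphabet. Title and authors are not given in the copy used.

Andridge, R. R. and Little, R. J. A. (2010). A review of hot deck imputation for survey non-response. *International Statistical Review* 78.

Canonne, C. L., Diakonikolas, I., Kane, D. M. and Stewart, A. (2018). Testing conditional independence of discrete distributions. *STOC*. arXiv:1711.11560.

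Chernozhukov, V., Lee, S. and Rosen, A. M. (2013). Intersection bounds: estimation and inference. *Econometrica* 81.

Graham, B. S. and Powell, J. L. (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica* 80.

Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory* 61.

Kallus, N. and Mao, X. (2025). On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. *Journal of the Royal Statistical Society B* 87.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

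Manski, C. F. (1990). Nonparametric bounds on treatment effects. *American Economic Review* 80.

Mantel, N. and Haenszel, W. (1959). Statistical aspects of the analysis of data from retrospective studies of disease. *Journal of the National Cancer Institute* 22.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.

Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling* 7.

Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. *Uncertainty in Artificial Intelligence*.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47.

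Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2026). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
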